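# Trading Order Statistics for Depth in Stable Neighbourhood Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Neural Networks (GNNs) often apply several aggregators side by side. The usual justification, due to Corso et al., is that multisets of $n$ reals cannot be told apart by fewer than $n$ continuous aggregators. That bound counts scalar outputs, so a single sum applied to $n$ channels meets it. We prove bounds that count *distinct* aggregators and hold at every width. Our networks are composed of smooth and piecewise linear maps. They may use any smooth aggregators, the standard deviation, the even normalized moments, and $k$ order statistics. We ask the centre of a star to encode its $n$ neighbours in a bi-Lipschitz way. For fixed depth $L$, the least possible $k$ is $\Theta(n^{1/L})$. For fixed $k$, the least possible depth is $\Theta(n^{1/k})$. For the four aggregators of Principal Neighbourhood Aggregation, the least depth is exactly $\lfloor n/2\rfloor$ on the star and $T\lfloor n/2\rfloor$ on the complete $n$-ary tree of height $T$ with edge directions labelled. With these four aggregators and ReLU activations, $L$ layers can be injective on the star exactly when $n\le 2L+2$.

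## 1 Introduction

The choice of aggregator is a basic design decision in a GNN. Corso et al. [1] showed that separating multisets of $n$ reals takes $n$ continuous real-valued aggregators. This led them to Principal Neighbourhood Aggregation (PNA), which combines the mean, maximum, minimum and standard deviation. In their experiments, widening a single-aggregator model did not close the gap to PNA.

Their theorem does not distinguish a new aggregator from a new channel, since the sums of $x,x^2,\dots,x^n$ already separate these multisets [2]. Related lower bounds on latent dimension [3, 4] or parameter count [5] can also be met by enlarging the network.

Obstructions that survive at every width appear when the encoding must be *stable*, meaning bi-Lipschitz. Amir et al. [6] showed that one step of sum pooling is not stable, and that with piecewise linear messages it is not injective. Reshef and Dym [7] extended the latter result to one step of Janossy pooling. Cahill et al. [8] ruled out differentiable encodings. Davidson and Dym [9] bounded the Hölder exponents of sum-based GNNs with one layer per hop, and of a scheme that adapts a ReLU bias to the minimum and maximum. Sorting gives stable encodings [10, 11, 12], but it uses all $n$ order statistics. Quantile pooling has also been proposed as an architecture [13].

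These results leave open what a few non-smooth aggregators can do when a node queries its neighbours over several layers. We answer this for order statistics, up to constant factors, when either the depth or the number of order statistics is fixed. At depth $L$, the $n$ aggregators of [1] become $\Theta(n^{1/L})$ order statistics, whatever the width. We then determine the exact depths for PNA.

The lower bounds use Nesterov's lexicographic derivatives [14], in the form of Khan and Barton [15]. Keeping a large group of inputs unresolved is a familiar adversary strategy in parallel selection [16]. Hiding a perturbation between extreme values and nesting hard examples in a tree both appear in [9]. Finding collisions within one linear region is the method of [6, 7].

## 2 Stable Neighbourhood Aggregation

We first define the networks, then state the general trade-off, and finally specialize to PNA.

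### 2.1 Aggregators and networks

An aggregator is a symmetric real function of a list of scalar messages. We consider three kinds.

**Smooth aggregators.** These are the continuously differentiable ones. Examples are the mean, sum, softmax and $\sqrt{\mathrm{Var}+\epsilon}$ with $\epsilon>0$.

**Spread aggregators.** These are Lipschitz, are differentiable at every non-constant list, and satisfy $g(\alpha y+c\mathbf 1)=\alpha g(y)$ for $\alpha\ge0$ and $c\in\mathbb R$. Examples are the standard deviation and the normalized moments $\mathbb E[(y-\mu)^p]^{1/p}$ for even $p$.

**Order statistics.** The order statistic of rank $r$ returns the $r$-th largest message, or the smallest if there are fewer than $r$. Negating the messages gives the $r$-th smallest at no extra cost.

A layer has the form

$$h_v^{t+1}=U_t\Big(h_v^t,\ d_v,\ \bigoplus_{u\in N(v)}M_t(h_v^t,E_{u\to v},h_u^t)\Big),$$

where $h_v^0$ is the feature of $v$ and $\bigoplus$ applies each of finitely many aggregators to each channel. Widths are arbitrary but finite, and layers need not share weights. The update sees the degree $d_v$, so all degree scalers are included.

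We assume throughout that $M_t$ and $U_t$ are *tame*, that is, lexicographically smooth (Appendix A). This covers every composition of $C^1$ maps and continuous piecewise linear (PL) maps with finitely many pieces. We speak of a *ReLU network* when $M_t$ and $U_t$ are PL, since PL maps are exactly those computed by ReLU perceptrons [17].

A **$k$-rank network** uses any smooth and spread aggregators and at most $k$ order statistics in total, one of which is the maximum. The ranks may depend on $n$. PNA is a 1-rank network.

Our basic graph is the star with $n\ge2$ leaves. The leaves carry features $x\in[-1,1]^n$, the centre carries $0$, and edge labels say whether a message travels towards the centre. Let $F(x)$ be the final state of the centre, and put $\operatorname{dist}(x,y)=\min_\pi\|x-\pi y\|_1$, where $\pi$ ranges over permutations. The network is

- *injective* if $F(x)=F(y)$ implies $\operatorname{dist}(x,y)=0$;
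- *stable* if $\|F(x)-F(y)\|_1\ge c\operatorname{dist}(x,y)$ for some $c>0$ and all $x,y$.

An upper Lipschitz bound is automatic. A network *sorts* if $F(x)$ is the sorted copy of $x$, in which case it is stable with $c=1$.

### 2.2 Aggregators against depth

**Theorem 1 (Number of aggregators at depth $L$).** *Let $k,L\ge1$ and consider the star with $n$ leaves.*

*(a) If a $k$-rank network with $L$ layers is stable, then*
$$n<\min\{\,5\cdot2^{L^2}k^L,\ \ 2(L+1)^k\,\}.$$

*(b) Some $k$-rank ReLU network with $L$ layers sorts whenever*
$$n\le\max\{\,(k/L)^L,\ \ (L/k)^k\,\}.$$

Thus the optimal $k$ is $\Theta(n^{1/L})$ for fixed $L$, and the optimal $L$ is $\Theta(n^{1/k})$ for fixed $k$. The proof is in Appendix D.

### 2.3 The aggregators of PNA

**Theorem 2 (Depth of a stable PNA).** *On the star with $n$ leaves, the least depth of a stable 1-rank network is $\lfloor n/2\rfloor$. This is also the least depth at which a 1-rank network computes the second largest feature exactly. A ReLU network using only the mean and maximum attains both.*

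For ReLU networks the obstruction produces exact collisions.

**Theorem 3 (Depth of an injective ReLU PNA).** *Consider ReLU networks with $L\ge1$ layers that use the mean, maximum, minimum and $\sigma=\sqrt{\mathrm{Var}+\epsilon}$, for a fixed $\epsilon\ge0$. Some such network is injective on the star with $n$ leaves if and only if $n\le2L+2$.*

Now replace the star by the complete $n$-ary tree of height $T$. Leaves carry features in $[-1,1]$, all other nodes carry $0$, and messages travel both ways along edges labelled with their direction. Here $F$ is the state of the root, and $\pi$ ranges over automorphisms of the rooted tree. One might hope to save layers by letting all heights work at once. This is impossible.

**Theorem 4 (Multiple hops).** *On this tree, the least depth of a stable 1-rank network is $T\lfloor n/2\rfloor$.*

Theorems 2, 3 and 4 are proved in Appendices E, F and G.

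## 3 Architecture

All our constructions are built on one layer. The centre stores everything it has received. It also keeps a sorted list of *pivots* $-1=p_0\le p_1\le\dots\le p_J=1$, each a PL function of the stored values. The initial pivots are $\pm1$. A *cell* is an open interval between consecutive pivots. The *load* is the largest number of features in a cell, counted with multiplicity.

**Queries.** Put $K=4n+2$. For consecutive pivots $p\le p'$, form the grid points $\gamma=p+i(p'-p)/K$ for $0\le i\le K$. For each $\gamma$ and each available rank $r\le n$, a *probe layer* records

$$H(\gamma)=\sum_u(x_u-\gamma)_+,$$

$$\rho_r^+(\gamma)=\text{the $r$-th smallest of }\ \min\{p'-\gamma,\ \max(x_u-\gamma,\ K(\gamma-x_u))\},$$

$$\rho_r^-(\gamma)=\text{the $r$-th smallest of }\ \min\{\gamma-p,\ \max(\gamma-x_u,\ K(x_u-\gamma))\}.$$

All these messages are jointly PL in the feature and the pivots.

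**New pivots.** The update adds every $\gamma$, $\gamma+\rho_r^+(\gamma)$ and $\gamma-\rho_r^-(\gamma)$. For all integers $2\le N\le n$ and $0\le N'\le n$ it also adds

$$\frac{H(\gamma)-H(p')+N\gamma-N'(p'-\gamma)-(\gamma+\rho_1^+(\gamma))}{N-1},\qquad
\frac{H(p)-H(\gamma)+Np-N'(\gamma-p)-(\gamma-\rho_1^-(\gamma))}{N-1}.\tag{1}$$

It then clips the list to $[-1,1]$ and sorts it. The integers $N,N'$ are guesses for counts, which a continuous network cannot compute. Wrong guesses are harmless, because extra pivots never increase the load.

**Proposition 1 (Probe layers).** *Suppose the load before a probe layer is at most $\ell$ on every input.*

1. *The new load is at most $\max(\ell-2,0)$.*
2. *If rank $r$ is available, the new load is at most $\max(\ell-r,r-1)$.*
3. *If ranks $r,2r,\dots,(\beta-1)r$ are available and $\ell<\beta r$, the new load is less than $r$.*
4. *If ranks $1,\dots,q$ are available and $\ell\le q+1$, the network is injective after this layer. If $\sigma$ is also recorded, $\ell\le q+2$ suffices.*

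*In each item, ranks above $n$ may be omitted.*

The proof is in Appendix B.

## 4 Hard neighbourhoods

The hard inputs depend only on the available ranks, apart from the choice of scales. We divide some of the leaves into blocks. Block $i$ takes the value $\varepsilon_i$, where $\varepsilon_1\gg\varepsilon_2\gg\cdots$, and the remaining leaves stay at $0$. If the block sizes avoid the available ranks, each layer resolves at most two more blocks. To first order, the centre sees the others only through their sum.

Let $R\subseteq\{1,\dots,n\}$ consist of $r$ and $n+1-r$ for each rank $r\le n$ that the network uses. Then $1,n\in R$ and $|R|\le 2k$.

**Proposition 2 (Block criterion).** *Let $b_1,\dots,b_{2L+1}$ be positive integers with sum at most $n-1$. Suppose that for every $0\le t<L$ and every subset sum $s$ of $b_1,\dots,b_{2t}$, including $s=0$, the interval*
$$\big(\,s+b_{2t+1},\ \ s+b_{2t+1}+b_{2t+2}+\dots+b_{2L+1}\,\big]$$
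*is disjoint from $R$. Then no $L$-layer network using these ranks and any smooth and spread aggregators is stable on the star.*

The proof is in Appendix C.

## 5 Results and discussion

### 5.1 Which aggregator to add

| Aggregators | Least depth for stability on the star |
|---|---|
| Mean and maximum | $\lfloor n/2\rfloor$ |
| PNA with any smooth and spread aggregators | $\lfloor n/2\rfloor$ |
| PNA with the median | at least $(n-2)/4$ |
| PNA with rank $\lfloor\sqrt n\rfloor+1$ | $\Theta(\sqrt n)$ |
| PNA with the best $k-1$ further ranks, $k$ fixed | $\Theta(n^{1/k})$ |

The third and fourth rows follow from Appendix D. Even moments save no depth, and the median saves at most a constant factor. One order statistic near the extreme saves a factor of order $\sqrt n$.

### 5.2 Scope

Some restriction on the aggregators is necessary. Consider the Sugeno integral [18] $g(y)=\max_r\min(y_{(r)},r)$, where $y_{(r)}$ is the $r$-th largest message. The messages $y_u=r-\frac12+\frac12x_u$ lie in $[r-1,r]$, so $g(y)=y_{(r)}$. This one aggregator therefore sorts in one layer, by letting the bias select the rank. Odd normalized moments are also outside our theorems, since they are not Lipschitz.

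The lower bounds concern exact, worst-case behaviour near ties. They do not rule out approximation to a fixed accuracy. The constructions use nonlinear messages that depend on the receiver, and they are very wide, since the pivot list grows exponentially with depth. The two parts of Theorem 1 need not match when $k$ and $L$ both grow.

## 6 Conclusion

Among smooth, spread and order-statistic aggregators, width cannot replace aggregator diversity in a stable encoding. Depth can, at the rates given by Theorem 1, and PNA needs exactly $\lfloor n/2\rfloor$ layers per hop on $n$-ary trees. It remains open whether these depths are attainable at polynomial width.

## Broader Impact

This work is theoretical. It identifies neighbourhoods that shallow networks must confuse or nearly confuse, which may be useful for testing models. It does not show that such neighbourhoods are common in data.

## A Lexicographic derivatives and PL maps

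For locally Lipschitz $f$, write $D_uf(v)=\lim_{\varepsilon\downarrow0}(f(u+\varepsilon v)-f(u))/\varepsilon$. A *jet* is a sequence of vectors $z=(z_0,\dots,z_m)$, called its *levels*. Define

$$f_0=f,\qquad f_{i+1}=D_{z_i}f_i,\qquad f[z]=(f_0(z_0),\dots,f_m(z_m)).$$

The map $f$ is *tame* if these derivatives exist for all jets. For $i\ge1$, the map $f_i$ is Lipschitz and positively homogeneous. If $f_i$ is differentiable at $z_i$, all later maps equal its linear derivative there.

Thus $C^1$ maps are tame. So are PL maps, whose directional derivatives are PL. So are spread aggregators, because $D_{c\mathbf 1}g=g$. Items 1 and 2 below are standard [14, 15].

**Lemma 1.** *Let $f$ and $g$ be tame.*

1. *The composition is tame, and $(f\circ g)[z]=f[g[z]]$.*
2. *For $1\le i<j$ and $\tau\in\mathbb R$, we have $f_j(v+\tau z_i)=f_j(v)+\tau f[z]_i$. Hence every linear relation among $z_1,\dots,z_m$ holds among $f[z]_1,\dots,f[z]_m$. Also, $f_{j+1}=f_j$ if $j\ge1$ and $z_j\in\operatorname{span}(z_1,\dots,z_{j-1})$.*
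3. *An order statistic acts on scalar jets as the same order statistic in the lexicographic order.*
4. *If $F$ is tame and stable and $z_0=0$, every linear relation among $F[z]_1,\dots,F[z]_m$ holds among $z_1,\dots,z_m$.*

*Proof.* (1) The Lipschitz property gives $D_u(f\circ g)=D_{g(u)}f\circ D_ug$. Iterate this identity.

(2) For positively homogeneous $h$ and small $\varepsilon$,
$$h(u+\varepsilon(v+\tau u))=(1+\varepsilon\tau)\,h\Big(u+\frac{\varepsilon}{1+\varepsilon\tau}v\Big).$$
So $D_uh(v+\tau u)=D_uh(v)+\tau h(u)$, which is the case $j=i+1$. The identity survives further directional derivatives. It shows that $f_{m+1}$ is linear on the span of $z_1,\dots,z_m$ and sends $z_i$ to $f[z]_i$. If $z_j$ is in the span of $z_1,\dots,z_{j-1}$, it gives $f_j(z_j+\varepsilon v)=f_j(z_j)+\varepsilon f_j(v)$.

(3) Suppose $r'$ coordinates of $u$ strictly exceed its $r$-th largest. The derivative at $u$ is then the $(r-r')$-th largest among the coordinates tied with that value. Iterate.

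(4) For small $\varepsilon$, the minimum defining $\operatorname{dist}(u+\varepsilon v,u+\varepsilon v')$ is attained by a permutation fixing $u$. It is therefore at least $\varepsilon\operatorname{dist}(v,v')$. So the stability inequality passes to $F_1,\dots,F_{m+1}$, on the whole space. Thus $F_{m+1}$ vanishes only at $0$. By (2), it is linear on the span of the levels. ∎

**Lemma 2.** *An injective network whose output map $F$ is PL is stable. On the star, some PL map sends $F(x)$ to the sorted copy of $x$.*

*Proof.* The first claim follows [11, Lemma 3.4]. The functions $\|F(x)-F(y)\|_1$ and $\operatorname{dist}(x,y)$ are nonnegative, PL, and have the same zeros. Subdivide their domain into finitely many polytopes on which both are affine. A constant $c>0$ that works at all vertices works everywhere.

For the second claim, $F$ is injective on the polytope $\Delta$ of sorted inputs. Subdivide $\Delta$ into polytopes on which $F$ is affine. Triangulate a box containing $F(\Delta)$ so that their images are subcomplexes. Assign the value of $F^{-1}$ to vertices in $F(\Delta)$ and $0$ to other vertices, and interpolate affinely. Extend outside the box by clipping. ∎

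## B Proof for Proposition 1 (Probe layers)

Fix a cell $(p,p')$ with $p<p'$, and let $\delta=(p'-p)/K$. Call an interior grid point $\gamma$ *clear* if $(\gamma-\delta,\gamma+\delta)$ contains no feature. The $2n+1$ grid points of odd index give disjoint intervals. So any two inputs with these pivots have a common clear point.

Let $\gamma$ be clear. Every feature $x_u<\gamma$ satisfies $K(\gamma-x_u)\ge p'-p$. Hence $\gamma+\rho_r^+(\gamma)$ is the $r$-th feature in $(\gamma,p')$, counted from $\gamma$, or $p'$ if there are fewer than $r$. The symmetric statement holds for $\rho_r^-$. These features and $\gamma$ become pivots, which proves items 2 and 3.

For item 1, suppose $(\gamma,p')$ contains $N\ge2$ features and $[p',1]$ contains $N'$. The features in $(\gamma,p')$ sum to $H(\gamma)-H(p')+N\gamma-N'(p'-\gamma)$. The nearest one becomes a pivot. By (1), so does the mean of the other $N-1$, which therefore cannot all lie in one new cell. Each new cell on this side has at most $N-2$ features. If $N\le1$, none remain in its cells. The left side is handled in the same way.

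For item 4, take two inputs with the same stored values, and hence the same pivots. In each cell choose a common clear point $\gamma$. For both inputs, the number of features above $\gamma$ is $N_\gamma=(H(\gamma)-H(\gamma+\delta))/\delta$. They therefore share the values

$$\sum_{\gamma<x_u<p'}(p'-x_u)=H(p')-H(\gamma)+N_\gamma(p'-\gamma),$$

$$\sum_{p<x_u<\gamma}(x_u-p)=H(p)-H(\gamma)-N_\gamma(\gamma-p).$$

List the features in $(\gamma,p')$ in increasing order, and pad the list to length $q+1$ with copies of $p'$. The values $\rho_r^+$ determine the first $q$ entries, and the first sum determines the last. The left side is symmetric. So the inputs agree within every cell. The counts $N_\gamma$ and the total $n$ then determine the multiplicity at every pivot.

With $\sigma$, we also know $H_2(\gamma)=\sum_u(x_u-\gamma)_+^2$ at all grid points. The values $N_\gamma$, $H(\gamma)$ and $H_2(\gamma)$ determine $Q(c)=\sum_{x_u>\gamma}(x_u-c)^2$ for every $c$. Thus we know

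$$\sum_{\gamma<x_u<p'}(p'-x_u)^2=Q(p')-H_2(p'),\qquad \sum_{p<x_u<\gamma}(x_u-p)^2=H_2(p)-Q(p).$$

Pad the lists to length $q+2$. The last two entries are determined by their sum and their sum of squares. ∎

## C Proof for Proposition 2 (Block criterion)

We analyse one layer, in enough generality to cover trees.

Partition the $n$ children of a node into nonempty blocks $B_1,\dots,B_m$, of sizes $b_1,\dots,b_m$, and a nonempty set of *anchors*. Jets now consist of a *prefix*, which includes the base point, followed by levels numbered $1,\dots,m$. Child $u$ has an input jet $x^u$, and all children have the same prefix. For a fixed vector $w$, level $i$ of $x^u$ is $w$ if $u\in B_i$ and $0$ otherwise.

For $j\ge1$, call a jet $a$ **$j$-flat** if $a_i/b_i$ is the same for all $j\le i\le m$. Call it 0-flat if $a_1=\dots=a_m=0$. A $j$-flat jet is $(j+1)$-flat. By Lemma 1(2), tame maps preserve $j$-flatness.

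**Lemma 3.** *Let $a$ be $j$-flat with $j+2\le m$. Let child $u$ send $y^u=\varphi[(x^u,a)]$, where $\varphi$ is tame and scalar.*

1. *The maximum, the minimum, and every smooth or spread aggregator return a $(j+2)$-flat jet. This remains true if further $j$-flat messages are included.*
2. *Without further messages, rank $r$ returns a $(j+2)$-flat jet, provided neither $r$ nor $n+1-r$ lies in $(s+b_{j+1},\ s+b_{j+1}+\dots+b_m]$ for any subset sum $s$ of $b_1,\dots,b_j$.*

*Proof.* The anchors send a common $j$-flat message $c$. Children in $B_1,\dots,B_j$ have $(j+1)$-flat inputs, so their messages are $(j+1)$-flat. We claim that there is a real $\lambda$ such that

$$y^u=c+\lambda e_i\qquad(u\in B_i,\ i>j),\tag{2}$$

where $e_i$ is the jet with $1$ at level $i$ and $0$ elsewhere.

Such a child has the same input as an anchor up to level $i-1$. Let $\psi$ be the iterated derivative of $\varphi$ after level $j$, or after the prefix if $j=0$. For $l>j$, the vector $(0,a_l)$ is a multiple of the level-$j$ input $(0,a_j)$, or is zero if $j=0$. By Lemma 1(2), the iterated derivative is still $\psi$ when level $i$ is reached. The output at that level is $\psi(w,a_i)=\psi(w,0)+c_i$. At a level $l>i$, the same linear relation makes the output $c_l$. This proves (2) with $\lambda=\psi(w,0)$.

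If $\lambda=0$, all messages are $(j+1)$-flat and we are done. Assume $\lambda\ne0$, and call the messages from $B_{j+2},\dots,B_m$ *late*. All other messages are $(j+2)$-flat.

*Smooth and spread aggregators.* A smooth aggregator is differentiable at the base point. A spread aggregator is unchanged by differentiation until the first level, prefix included, at which the messages are not all equal. It is differentiable there. By (2), that level is no later than $j+1$.

In both cases, the aggregator acts on all levels $l\ge j+2$ by one linear functional. The late messages agree at the level where this derivative is taken, so by symmetry they receive the same weight $\omega$. Their terms $\lambda e_i$ contribute $\omega\lambda b_l$ at level $l$. Every other contribution is also proportional to $b_l$. The output is therefore $(j+2)$-flat.

*Order statistics.* By Lemma 1(3), the output is one of the messages, and it suffices to show that it is not late. Late messages lie strictly between $c$ and $c+\lambda e_{j+1}$, so they are neither the maximum nor the minimum. This proves item 1.

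For item 2, suppose $\lambda>0$. A message from $B_1,\dots,B_j$ differs from $c$ by a $(j+1)$-flat jet. That difference is either zero or has its first nonzero level no later than $j+1$. So the message lies above all late messages or below all of them. Members of a block send identical messages. Hence the late messages occupy exactly the ranks in $(s+b_{j+1},\ s+b_{j+1}+\dots+b_m]$, for some subset sum $s$. If $\lambda<0$, the same holds for ranks counted from the bottom. ∎

*Proof of Proposition 2.* Take $m=2L+1$, $w=1$, and the prefix $z_0=0$. Level $i$ of the input is then the indicator vector of $B_i$.

Let $a^t$ be the jet of all states of the centre up to time $t$. A leaf hears only from the centre. So its message in layer $t+1$ is a tame function of its feature and those states, and this function is the same for all leaves.

The jet $a^0$ is 0-flat. Lemma 3 and induction show that $a^t$ is $2t$-flat for $t\le L$. Hence $F[z]_{2L}/b_{2L}=F[z]_{2L+1}/b_{2L+1}$. The corresponding input levels are linearly independent, so $F$ is not stable by Lemma 1(4). ∎

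## D Proof for Theorem 1 (Number of aggregators at depth $L$)

**The bound $n<5\cdot2^{L^2}k^L$.** Suppose $n\ge5\cdot2^{L^2}k^L$. We construct block sizes for Proposition 2. Put $A_0=n-1$ and $C_t=2k\cdot4^t$.

Given $b_1,\dots,b_{2t}$ and $A_t\ge1$, call an integer $i\in[1,A_t]$ *forbidden* if $i+s\in R$ for a subset sum $s$ of $b_1,\dots,b_{2t}$. At most $C_t$ integers are forbidden, and $1$ is among them. So some forbidden $i$ is immediately followed by $A'\ge A_t/C_t-1$ consecutive unforbidden integers in $[1,A_t]$. Set

$$b_{2t+1}=i,\qquad b_{2t+2}=1,\qquad A_{t+1}=A'-1.$$

Since $C_t\ge2$, we have $A_{t+1}+4\ge(A_t+4)/C_t$. Since $\prod_{t<L}C_t=2^{L^2}k^L$, it follows that $A_t\ge1$ for all $t\le L$. Finish with $b_{2L+1}=1$.

We have $b_{2t+1}+b_{2t+2}+A_{t+1}\le A_t$. Downward induction gives $b_{2t+1}+\dots+b_{2L+1}\le A_t$. In particular, the total is at most $n-1$. Also, $b_{2t+2}+\dots+b_{2L+1}\le1+A_{t+1}$, which is the length of the unforbidden run at step $t$. Proposition 2 now rules out stability.

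**The bound $n<2(L+1)^k$.** Suppose the network is stable, and let $q\in R$ with $q<n$. We claim that

$$\text{the next element of $R$ after $q$ is at most }(q+1)L+1.\tag{3}$$

Otherwise, take the block sizes $(q,1,q,1,\dots,q,1,1)$. Their sum is $(q+1)L+1$, which is less than $n$ because $n\in R$. All the intervals in Proposition 2 lie in $(q,(q+1)L+1]$ and so miss $R$, a contradiction.

Let $1=q_1<\dots<q_{k'}$ be the elements of $R$ that are at most $(n+1)/2$, so that $k'\le k$. By (3),
$$q_{i+1}+1\le(q_i+1)L+2\le(q_i+1)(L+1).$$
The number $n+1-q_{k'}$ is either $q_{k'}$ or the next element of $R$. In both cases $n+1\le(q_{k'}+1)(L+1)$. Combining these inequalities gives $n+1\le2(L+1)^k$.

**Construction for $n\le(k/L)^L$.** Let $\beta=\lfloor k/L\rfloor+1$, so that $n<\beta^L$ and $\beta\ge2$. Use the ranks $a\beta^i$ with $1\le a<\beta$ and $0\le i<L$. There are $L(\beta-1)\le k$ of them. By Proposition 1(3), the load after $t\le L-1$ probe layers is less than $\beta^{L-t}$. By Proposition 1(4), layer $L$ makes the network injective.

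**Construction for $n\le(L/k)^k$.** Let $\beta=\lfloor L/k\rfloor+1$, so that $n<\beta^k$ and $\beta\ge2$. Use the ranks $1,\beta,\dots,\beta^{k-1}$. For an available rank $r$ and an integer $a\ge1$, Proposition 1(2) takes a load below $(a+1)r$ to a load below $ar$. Spend $\beta-1$ layers on each rank, starting with the largest. Before the last of these $k(\beta-1)\le L$ layers, the load is at most $1$. Proposition 1(4) gives injectivity. Any spare layers copy the state.

Both constructions are PL. Composing the last update with the map from Lemma 2 makes them sort. ∎

*Note:* if the only further rank is the median, (3) with $q=1$ gives $n/2\le2L+1$. The second construction with $k=2$ and $\beta=\lfloor\sqrt n\rfloor+1$ uses $2\lfloor\sqrt n\rfloor$ layers.

## E Proof for Theorem 2 (Depth of a stable PNA)

A network with no layers has constant output. For $L\ge1$, Theorem 1(a) with $k=1$ shows that stability requires $n\le2L+1$, that is, $L\ge\lfloor n/2\rfloor$.

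For the second largest feature, suppose $n\ge2L+2$. Apply Lemma 3 with $m=n-1$ singleton blocks, one anchor, base point $0$ and $w=-1$. The output is $2L$-flat, so its levels $n-2$ and $n-1$ agree. The second largest feature has jet $-e_{n-1}$, for which these levels differ.

For the construction, let $L=\lfloor n/2\rfloor$. The first layer records the maximum, minimum and mean. These determine the input if $n\le3$. Otherwise, add as pivots the maximum, the minimum and the mean of the other $n-2$ features. The load is then at most $n-3$. After $L-2$ probe layers it is at most $n+1-2L\le2$, by Proposition 1(1). One more probe layer gives injectivity. By Lemma 2, the network can then sort. ∎

## F Proof for Theorem 3 (Depth of an injective ReLU PNA)

**Construction.** Let $n\le2L+2$. If $L=1$, remove the maximum and minimum. At most two features remain, and their sum and sum of squares are known. If $L\ge2$, use the construction of Appendix E, which settles $n\le3$ at once and otherwise leaves load at most $3$ after $L-1$ layers. Then apply Proposition 1(4) with $\sigma$.

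**Collision.** Let $n\ge2L+3$ and $m=n-1$. Let $z$ be the jet with base point $0$, $m$ singleton blocks and $w=1$. For $\theta\in(0,1)^m$, put

$$\varepsilon_0=1,\qquad\varepsilon_i=\theta_1\cdots\theta_i,\qquad x(\theta)=(\varepsilon_1,\dots,\varepsilon_m,0).$$

Limits below are iterated: first $\theta_1\to0$, then $\theta_2\to0$, and so on. Finitely many strict inequalities that hold in this limit hold together at some $\theta$. To find it, choose $\theta_m$ small, then $\theta_{m-1}$, and so on.

Let $f$ be tame and scalar, and suppose the levels of $f[z]$ before level $i$ vanish. Then

$$f(x(\theta))/\varepsilon_i\to f[z]_i.\tag{4}$$

To see this, write $v_m=z_m$ and $v_l=z_l+\theta_{l+1}v_{l+1}$, so that $v_0=x(\theta)$. When $f_l(z_l)=0$, the quotient $f_l(v_l)/\theta_{l+1}$ tends to $f_{l+1}(v_{l+1})$ as $\theta_{l+1}\to0$. After $i$ steps we reach $f_i(v_i)$, which tends to $f_i(z_i)$.

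Let $a$ collect the states of the centre up to time $L-1$. By Lemma 3, its jet is $(2L-2)$-flat. A leaf receives a single message per channel, so its value of $\sigma$ is constant. Every message to the centre therefore has the form $\varphi(x_u,a)$, where $\varphi$ is PL and reads only the states already computed. The slopes of all the functions $\varphi(\cdot,a)$ belong to one finite set. Their breakpoints are among the values $\kappa(a)$ of finitely many affine functions $\kappa$.

The jet of each $\kappa(a)$ is $(2L-2)$-flat. It is thus zero, or its first nonzero level is at most $2L-2$. By (4), either $\kappa(a)/\varepsilon_m\to0$ or $|\kappa(a)|/\varepsilon_{2L-1}\to\infty$. Since $m-3\ge2L-1$, for any $\eta\in(0,\frac12)$ we can fix $\theta$ so that no breakpoint lies in $[\eta\varepsilon_m,\varepsilon_{m-3}]$.

Choose $\eta$ small compared with the ratio of the least nonzero absolute slope to the greatest, and put $I=(\varepsilon_m/2,\varepsilon_{m-3})$. Each $\varphi(\cdot,a)$ is affine on $I$. If its slope there is nonzero, then $\varphi(y,a)-\varphi(0,a)$ has the sign of that slope for all $y\in I$. In that case $\varphi(y,a)$ lies strictly between the messages $\varphi(0,a)$ and $\varphi(\varepsilon_{m-3},a)$.

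The three distinct features $\varepsilon_{m-2},\varepsilon_{m-1},\varepsilon_m$ lie in $I$. The triples with the same sum and sum of squares form a circle. Move a short distance along it, keeping the triple ordered and inside $I$. This changes the multiset.

Given the same earlier states, every channel keeps its sum and sum of squares, because it is affine on $I$. It also keeps its maximum and minimum, because the three messages are either unchanged or lie between two unchanged messages. By induction on the layers, all states of the centre are unchanged. ∎

## G Proof for Theorem 4 (Multiple hops)

Write $\nu=\lfloor n/2\rfloor$. Leaves have height $0$.

**Lower bound.** If $n\le3$, then $\nu=1$, and no feature reaches the root in fewer than $T$ layers. Assume $n\ge4$.

Define vectors $w_h$ on the leaves of a tree of height $h$. Let $w_0=1$. Let $w_h$ equal $w_{h-1}$ below child $n-2$, equal $-w_{h-1}$ below child $n-1$, and vanish elsewhere.

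The input jet has base point $0$, followed by stages $h=1,\dots,T$. Stage $h$ has levels $(h,1),\dots,(h,n-1)$. Level $(h,i)$ places $w_{h-1}$ below the $i$-th child of every node of height $h$, and $0$ elsewhere. Below any node of height $h$:

- all child subtrees have the same input in the stages before $h$;
- level $(h,n-2)$ minus level $(h,n-1)$ is $w_h$;
- every level of a later stage is a multiple of $w_h$.

*Claim.* At every time $t<h\nu$, the state of each node of height at least $h$ has equal levels $(h,n-2)$ and $(h,n-1)$, and all its levels in later stages vanish.

We use induction on $h\ge1$. Let $a^t$ collect the states, up to time $t$, of all nodes of height at least $h$. Put $t_0=(h-1)\nu$. The stage-$h$ levels of $a^{t_0}$ vanish. For $h=1$, this holds because the initial states are constant. For $h>1$, the states in $a^{t_0}$ are tame functions of states at heights at least $h-1$ and times before $t_0$, so it follows from the induction hypothesis.

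Truncate the jets after stage $h$, and treat the earlier stages as the prefix. Consider a node of height $h$ in layer $t+1$. Each child's message is the same tame function of $a^t$ and the features below that child. The parent's message, if there is one, is a tame function of $a^t$. So are the next states of all higher nodes.

Apply Lemma 3(1) with singleton blocks and $w=w_{h-1}$. It shows that $a^{t_0+\tau}$ is $2\tau$-flat for $\tau\le\nu-1$. Since $2(\nu-1)\le n-2$, the first assertion of the claim follows.

For the second assertion, restore the later stages and use induction on $t$. It holds at $t=0$. Suppose it holds for $a^t$, and $t+1<h\nu$. The next state of a node of height $h$ is a tame function of the features below it and $a^t$. Each later level of this pair is a multiple of $(w_h,0)$, which is the difference of its levels $(h,n-2)$ and $(h,n-1)$. By Lemma 1(2), the corresponding output level is the same multiple of the difference of those two output levels. That difference is zero by the first assertion. Higher nodes depend only on $a^t$, so their later levels vanish too. This proves the claim.

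Take $h=T$. If $L<T\nu$, the output has two equal levels whose input levels differ. By Lemma 1(4), the network is not stable.

**Construction.** We use the following fact from [12]: a multiset of $n$ vectors in $\mathbb R^D$ is determined by its multisets of projections on $n(D-1)+1$ directions, provided any $D$ of the directions are linearly independent. Indeed, take two distinct multisets with equal projections and remove their common points. A remaining point of the first must agree, in every direction, with one of at most $n$ points of the second. Each of those points accounts for at most $D-1$ directions, a contradiction.

Run $T$ phases of $\nu$ layers each. Before phase $h$, each node of height $h-1$ holds a bounded PL code that determines its subtree up to isomorphism. For leaves, this code is the feature.

In phase $h$, each node of height $h$ applies the network of Theorem 2, in parallel, to such a family of projections of its children's codes, rescaled into $[-1,1]$. The edge label lets us replace the parent's message by a constant. We use $0$ in channels that are summed, and a value that cannot change the extremum in channels that take a maximum or minimum. The result is a PL code that determines the multiset of the children's codes, and hence the subtree.

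After $T\nu$ layers, the state of the root is PL and injective. It is stable by Lemma 2. ∎
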